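\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=29mm,bottom=29mm,left=30mm,right=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title[A short construction of Lee's finite-state process]{A short construction of Lee's finite-state stationary process with long-range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee introduced a stationary process on $\{0,1,\dots,m\}$ in which every nonzero state has its own Hurst parameter, and proved by induction that it exists when $p_k,c_k,H_k\in(0,1)$ and $\sum_{k=1}^m (p_k+c_k)^2/(p_k+c_k2^{2H_k-2})<1$. We give a short, self-contained proof under the same condition. The process is written as an explicit function of independent random variables, and its finite-dimensional distributions are read off from a telescoping product. The construction also gives a lower bound for these probabilities and recovers Lee's results on conditional probabilities.
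\end{abstract}

\maketitle

\section{Introduction}

A stationary sequence is long-range dependent when its covariances have a divergent sum. The standard case is a covariance of order $n^{2H-2}$ at lag $n$, with Hurst parameter $H\in(1/2,1)$, as in fractional Gaussian noise \cite{MVN} and fractional ARIMA processes \cite{Hos}. Markov chains offer little freedom in this respect. An irreducible, aperiodic, stationary chain needs infinitely many states to have long memory, and all its states then share one Hurst index \cite{CD}.

Lee \cite{Lee22} found a stationary process $\{X_i\}$ on the finite set $\{0,1,\dots,m\}$ for which
\[
\cov(I_{\{X_i=k\}},I_{\{X_j=k\}})=p_kc_k|i-j|^{2H_k-2},\qquad i\neq j,\quad k=1,\dots,m,
\]
where the $H_k$ may all be different. Patterns of nonzero states are assigned probabilities by a product formula, and patterns containing the state $0$ are then assigned alternating sums. The main theorem of \cite{Lee22} (Proposition 2.2 and Theorem 2.3 there) says that, under an inequality on the parameters, these sums are positive and the process exists. Its proof is an induction on the size of the pattern. It splits each alternating sum into further alternating sums and compares their ratios, using inequalities from \cite{Lee21}. We know of no other proof for $m\geq2$.

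For $m=1$ the model is the generalized Bernoulli process of \cite{Lee21}, extended to other covariance functions in \cite{Lee23}. This case can also be obtained from renewal theory. Kaluza \cite{Kal} showed that a positive, bounded, log-convex sequence starting at $1$ is a renewal sequence, and Zamparo \cite[Theorem 3.2]{Zam} uses this fact and the renewal theorem to build stationary binary sequences with prescribed covariance. Independent binary sequences do not by themselves settle the case $m\geq 2$, because two of them may claim the same time for different states.

In this paper we prove Lee's theorem, for every $m$ and under the original assumption, by constructing the process. Each nonzero state has its own family of random intervals, on which it is forbidden. At each time an independent label proposes one state. The process takes that state unless it is forbidden, in which case it takes the value $0$. For a suitable law of the interval lengths, the probability of a pattern of nonzero states telescopes to Lee's product. The alternating sums are then probabilities from the start, and they never have to be estimated. The proof uses no induction on patterns and no renewal theory.

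The covering device is classical. Sets left uncovered by random intervals were studied as renewal sets by Mandelbrot \cite{Man} and by Fitzsimmons, Fristedt and Shepp \cite{FFS}, and discrete versions occur in perfect simulation \cite{CFF} and in rumor processes \cite{GGJR}. The role of log-convexity goes back to Kendall \cite{Ken}, who identified Kaluza's sequences with the positive infinitely divisible renewal sequences. What we add is the observation that Lee's process arises from $m$ independent uncovered sets by a common random selection. Lee's assumption says exactly that the required selection probabilities have sum less than one.

Section 2 recalls the model and states the main theorem. Section 3 treats conditional probabilities, and Section 4 concludes. The construction and the remaining proofs are in Section 5.

We write $S=\{0,1,\dots,m\}$ and $S^0=\{1,\dots,m\}$. The sets $A,A_k,B_k$ are finite subsets of $\mathbb Z$, possibly empty, and $|A|$ is the cardinality of $A$. Our process is indexed by $\mathbb Z$; the process of \cite{Lee22} is its restriction to $\mathbb N$.

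\section{Finite-state stationary process and its existence}

Given parameters $p_k,c_k,H_k$, $k\in S^0$, put
\[
u_k(n)=p_k+c_kn^{2H_k-2},\qquad n\geq1 .
\]
The following operators are those of \cite{Lee22}.

\begin{definition}
Let $L_k^*(\emptyset)=1$, and for $A=\{i_0<i_1<\dots<i_r\}$ let
\[
L_k^*(A)=p_k\prod_{j=1}^{r}u_k(i_j-i_{j-1}).
\]
For pairwise disjoint $A_0,A_1,\dots,A_m$, let
\[
{\bf D}^*(A_1,\dots,A_m;A_0)=\sum_{B_1,\dots,B_m}(-1)^{|B_1|+\dots+|B_m|}\prod_{k=1}^mL_k^*(A_k\cup B_k),
\]
where $(B_1,\dots,B_m)$ runs over all $m$-tuples of pairwise disjoint subsets of $A_0$.
\end{definition}

From now on we work under Lee's assumption.

\medskip
\noindent ASSUMPTION:\\
(a) $p_k,c_k,H_k\in(0,1)$ for every $k\in S^0$.\\
(b) Whenever $i_0<i_1<i_2$ are positive integers,
\[
\sum_{k=1}^m\frac{u_k(i_1-i_0)\,u_k(i_2-i_1)}{u_k(i_2-i_0)}<1 .
\]

\begin{rem}
We use (b) only for $(i_0,i_1,i_2)=(1,2,3)$. In that case it says that
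\begin{equation}\label{eq:a}
a_k:=\frac{u_k(1)^2}{u_k(2)}\quad(k\in S^0),\qquad a_0:=1-\sum_{k=1}^ma_k
\end{equation}
are positive, so they form a probability distribution on $S$. This is the condition in the abstract. It is equivalent to (b) by \cite[Remark 1(a)]{Lee22}, although we do not need that fact.
\end{rem}

\begin{prop}\label{prop:main}
Under the Assumption, there is a stationary $S$-valued process $\{X_i,\ i\in\mathbb Z\}$ such that, for all pairwise disjoint $A_0,A_1,\dots,A_m$,
\begin{align}
P\Big(\bigcap_{k\in S^0}\bigcap_{i\in A_k}\{X_i=k\}\Big)&=\prod_{k=1}^mL_k^*(A_k),\label{eq:L}\\
P\Big(\bigcap_{k\in S}\bigcap_{i\in A_k}\{X_i=k\}\Big)&={\bf D}^*(A_1,\dots,A_m;A_0).\label{eq:D}
\end{align}
Moreover,
\begin{equation}\label{eq:pos}
{\bf D}^*(A_1,\dots,A_m;A_0)\geq a_0^{|A_0|}\prod_{k=1}^mL_k^*(A_k)>0 .
\end{equation}
\end{prop}

The proof is in Section 5. Inequality \eqref{eq:pos} is a quantitative form of \cite[Proposition 2.2]{Lee22}, and \cite[Theorem 2.3]{Lee22} now follows at once.

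\begin{thm}[Lee]\label{thm:main}
Under the Assumption, \eqref{eq:L} and \eqref{eq:D} define a stationary process, and the following hold for $i\neq j$.\\
i. $P(X_i=k)=p_k$ for $k\in S^0$.\\
ii. $\cov(I_{\{X_i=k\}},I_{\{X_j=k\}})=p_kc_k|i-j|^{2H_k-2}$ for $k\in S^0$, and
\[
\cov(I_{\{X_i=0\}},I_{\{X_j=0\}})=\sum_{k=1}^mp_kc_k|i-j|^{2H_k-2}.
\]
iii. $\displaystyle \cov(X_i,X_j)=\sum_{k=1}^mk^2p_kc_k|i-j|^{2H_k-2}$.
\end{thm}

\begin{proof}
Proposition \ref{prop:main} gives the process. Formula \eqref{eq:L} for one time gives {\it i}. For two times it shows that, for $k,\ell\in S^0$, the covariance of $I_{\{X_i=k\}}$ and $I_{\{X_j=\ell\}}$ is $p_kc_k|i-j|^{2H_k-2}$ if $k=\ell$ and $0$ otherwise. The rest follows by bilinearity from $I_{\{X_i=0\}}=1-\sum_{k=1}^mI_{\{X_i=k\}}$ and $X_i=\sum_{k=1}^mkI_{\{X_i=k\}}$.
\end{proof}

\begin{rem}
Let $H=\max_kH_k$. By {\it iii}, the process is long-range dependent if $H>1/2$. By {\it ii}, the covariance for the state $0$ is asymptotic to $\big(\sum_{k:H_k=H}p_kc_k\big)|i-j|^{2H-2}$ as $|i-j|\to\infty$. In \cite{Lee22} the constant is written $p_{k'}c_{k'}$ with $k'=\operatorname{argmax}_kH_k$, which presumes that the maximizer is unique.
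\end{rem}

\section{Conditional probability of a state given earlier observations}

The identities from the induction in \cite{Lee22} are used there a second time, to study conditional probabilities. The construction replaces them for that purpose too. Nothing in this section is needed for Theorem \ref{thm:main}.

\begin{thm}[Lee]\label{thm:cond}
Suppose that the Assumption holds. Let $A_0,\dots,A_m$ be pairwise disjoint, let $\ell\in S^0$ with $A_\ell\neq\emptyset$, and put $b=\max A_\ell$. For integers $t>\max(A_0\cup A_\ell)$ outside $\bigcup_kA_k$, define $\rho(t)$ by
\[
P\Big(X_t=\ell\ \Big|\ \bigcap_{k\in S}\bigcap_{i\in A_k}\{X_i=k\}\Big)=\rho(t)\,u_\ell(t-b).
\]
i. If no element of $A_0$ exceeds $b$, then $\rho(t)=1$.\\
ii. If some element of $A_0$ exceeds $b$, then $0<\rho(t)<1$, and $\rho$ is strictly increasing.
\end{thm}

Part {\it i} is the generalized Markov property of \cite[Theorem 3.2]{Lee22}. Part {\it ii} contains both inequalities of \cite[Theorem 3.3]{Lee22}, where the conditioning event is understood to include the zeros on $A_0$, as it does in the proof given there.

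\section{Conclusion}

Under Lee's assumption, the finite-state process is obtained from an i.i.d.\ sequence with law $(a_0,\dots,a_m)$ by changing each symbol $k\neq0$ to $0$ on the random intervals attached to $k$. The Hurst parameter of a state comes from the lengths of its own intervals, which explains why different states can have different parameters. The state $0$ receives all the erased symbols, so it inherits the longest memory. Existence, stationarity and positivity all follow directly from this description.

\section{Proofs}

Extend $u_k$ to $n=0$ by setting $u_k(0):=a_k$, with $a_k$ as in \eqref{eq:a}, and let
\[
F_k(n)=\frac{u_k(n+1)}{u_k(n)},\qquad n\geq0 .
\]

\begin{lem}\label{lem:F}
We have $0<F_k(0)=F_k(1)<F_k(2)<\cdots$ and $F_k(n)\to1$. Hence $F_k$ is the distribution function of a random variable with values in $\{0,1,2,\dots\}$.
\end{lem}

\begin{proof}
The equality $F_k(0)=F_k(1)$ is the definition of $a_k$. For $n\geq2$, the Cauchy--Schwarz inequality and $H_k<1$ give
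\[
u_k(n-1)\,u_k(n+1)\geq\big(p_k+c_k(n^2-1)^{H_k-1}\big)^2>u_k(n)^2,
\]
that is, $F_k(n)>F_k(n-1)$. Finally, $F_k(n)\to1$ because $u_k(n)\to p_k>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Take mutually independent random variables $J_i$ and $R_{k,i}$, for $i\in\mathbb Z$ and $k\in S^0$, where $J_i$ has law $(a_0,\dots,a_m)$ on $S$ and $R_{k,i}$ has distribution function $F_k$. Let
\[
V_k=\{i\in\mathbb Z:\ R_{k,s}\leq i-s\text{ for all }s\leq i\}
\]
be the set of integers not covered by any of the intervals $[s,s+R_{k,s})$. Define
\begin{equation}\label{eq:X}
X_i=\begin{cases}k&\text{if }J_i=k\in S^0\text{ and }i\in V_k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
This rule commutes with shifts and is applied to an i.i.d.\ sequence, so $\{X_i\}$ is stationary.

Let $A=\{i_0<\dots<i_r\}$. Then $A\subset V_k$ if and only if $R_{k,s}\leq i_0-s$ for $s\leq i_0$, and $R_{k,s}\leq i_j-s$ for $i_{j-1}<s\leq i_j$, $1\leq j\leq r$. These conditions are independent, and their probabilities telescope:
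\begin{equation}\label{eq:tel}
P(A\subset V_k)=\prod_{n=0}^\infty F_k(n)\cdot\prod_{j=1}^r\ \prod_{n=0}^{i_j-i_{j-1}-1}F_k(n)
=\frac{p_k}{a_k}\prod_{j=1}^r\frac{u_k(i_j-i_{j-1})}{a_k}=\frac{L_k^*(A)}{a_k^{|A|}} .
\end{equation}
The two ends of \eqref{eq:tel} also agree when $A=\emptyset$.

Let $G$ be the event in \eqref{eq:L}. It occurs if and only if, for each $k\in S^0$, we have $J_i=k$ on $A_k$ and $A_k\subset V_k$. By independence,
\[
P(G)=\prod_{k=1}^ma_k^{|A_k|}\,P(A_k\subset V_k)=\prod_{k=1}^mL_k^*(A_k),
\]
which is \eqref{eq:L}. The event in \eqref{eq:D} has indicator
\[
I_G\prod_{i\in A_0}\Big(1-\sum_{k=1}^mI_{\{X_i=k\}}\Big).
\]
Expanding the product and applying \eqref{eq:L} to each term gives \eqref{eq:D}. Finally, this event contains $G\cap\{J_i=0\text{ for all }i\in A_0\}$. Since $G$ is independent of $\{J_i,\ i\in A_0\}$, the smaller event has probability $a_0^{|A_0|}P(G)$, which gives \eqref{eq:pos}.
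\end{proof}

\begin{rem}
The proof of the main theorem is now complete. The power law was used only to check that $F_k$ is nondecreasing and that $u_k(n)\to p_k>0$. So Proposition \ref{prop:main} holds for any positive log-convex sequences $\{u_k(n),\ n\geq1\}$ with finite positive limits $p_k$, provided that $a_0>0$. If $a_0=0$, the same construction still gives \eqref{eq:L} and \eqref{eq:D}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
We use the process \eqref{eq:X} and the event $G$ above. Put
\[
G_t=G\cap\{X_t=\ell\},\qquad G_\infty=G,\qquad Z=\{X_i=0\text{ for all }i\in A_0\}.
\]
By \eqref{eq:L}, $P(G_t)=u_\ell(t-b)P(G)$. Therefore
\[
\rho(t)=P(Z\mid G_t)/P(Z\mid G_\infty),
\]
and this is positive by \eqref{eq:pos}. If $A_0=\emptyset$ we are done, so let $z=\max A_0$. The event $Z$ is determined by the $J_i$ with $i\in A_0$ and the $R_{k,s}$ with $s\leq z$.

Each $G_t$, $t\leq\infty$, is an intersection of conditions on single variables, so the variables remain independent given $G_t$. For finite $t$, the conditions that $G_t$ adds to $G$ are $J_t=\ell$ and $R_{\ell,s}\leq t-s$ for $b<s\leq t$. Thus, among the variables that determine $Z$, only the $R_{\ell,s}$ with $b<s\leq z$ have a conditional law that depends on $t$. If $z<b$ there are none, which proves {\it i}.

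Now let $z>b$. For $b<s\leq z$, the distribution function of $R_{\ell,s}$ given $G_t$ is
\[
n\mapsto\min\{1,\ F_\ell(n)/F_\ell(t-s)\},\qquad\text{where }F_\ell(\infty):=1 .
\]
It is nonincreasing in $t$. Take $t<t'$ in the domain of $\rho$, allowing also $t'=\infty$. We couple the variables that determine $Z$ under $G_t$ with primed copies under $G_{t'}$. For each $s$ with $b<s\leq z$, generate $R_{\ell,s}\leq R'_{\ell,s}$ by applying the two quantile functions to one uniform variable, independent of everything else. Let all other variables agree. Longer intervals can only create zeros, so if $Z$ occurs in the first copy, it occurs in the second.

Consider the event
\[
J_z=\ell,\qquad J_i=0\ \ (i\in A_0\setminus\{z\}),\qquad R_{\ell,s}=0\ \ (b<s<z),\qquad R_{\ell,z}=0<R'_{\ell,z}.
\]
Its conditions are independent and each has positive probability. For the last one, the probability is $F_\ell(0)/F_\ell(t-z)-F_\ell(0)/F_\ell(t'-z)$, which is positive by Lemma \ref{lem:F} because $t-z\geq1$. On this event $Z$ occurs in the second copy. In the first copy $X_z=\ell$, since $G$ already forces $R_{\ell,s}\leq b-s$ for $s\leq b$. Hence $P(Z\mid G_t)<P(Z\mid G_{t'})$. Finite $t'$ gives $\rho(t)<\rho(t')$, and $t'=\infty$ gives $\rho(t)<1$.
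\end{proof}

\end{document}
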